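# Pooling checker-type approximations over several grids: sharp errors for aggregated risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checkerboard and checkmin copulas depend on a grid size, and it has been proposed to avoid this choice by taking a median over several sizes. We determine how much pooling can reduce the discretization error for a sum. The marginal laws are known, with finite means and smooth positive densities on $[0,\infty)$. The sum has a locally bounded density, and the copula is otherwise arbitrary. Take $K$ consecutive grid sizes, the largest being $M$. For the stop-loss premium, the worst-case error of the median has exact order $1/(M\sqrt K)$. The best possible order is $\log(2K)/(KM)$, and an explicit mixture of checker-type copulas attains it. When $K\to\infty$ with $K\le\sqrt M$, we find the optimal constant, which does not depend on the marginal laws. For quantiles, no rule improves on $1/M$. If the density of the sum is also $\beta$-Hölder and bounded below at the quantile, the optimal error from all grids up to $M$ has order $(M^{-2}\log M)^{(\beta+1)/(\beta+2)}$.

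*Key words and phrases.* Risk aggregation, checkerboard copula, checkmin copula, quantile, stop-loss premium, Farey fractions.

## 1. Introduction

Let $X_1,\dots,X_d$, $d\ge2$, be losses with known marginal laws and unknown copula $C$, and let $S=X_1+\dots+X_d$. Risk management requires the quantiles of $S$ and its stop-loss premiums $\mathbb E(S-t)_+$, which also determine the expected shortfall. Cuberos, Masiello and Maume-Deschamps [2] estimate the quantiles by replacing $C$ with a checkerboard or checkmin copula on a grid of size $m$. They bound the discretization error by $O(1/m)$. In their simulations they take the median of the estimates over the divisors $m$ of the sample size, and they leave the theory of this choice open.

These approximations go back to [10, 11] and are special patchwork copulas [3]. The related convergence problem for sums under empirical copulas is treated in [12]. For rough copulas, the available bounds are of first order in $1/m$. Second-order accuracy, as in Sheppard's corrections, is obtained under smoothness assumptions. To our knowledge, the effect of pooling grid sizes on aggregated risk has not been analysed.

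We ask the following question: *can several coarse grids together do the work of a much finer one, and is the median the right way to combine them?* We use $K$ consecutive sizes, the largest being $M$. The marginal laws satisfy Assumption 2.1 below, and $S$ has a locally bounded density. In the worst case over such copulas, the answer is as follows.

- For the stop-loss premium, one grid gives an error of order $1/M$ and the median gives $1/(M\sqrt K)$. The best rule gives $\log(2K)/(KM)$. For $K=M$, the three orders are $M^{-1}$, $M^{-3/2}$ and $M^{-2}\log M$.
- If $K\to\infty$ and $K\le\sqrt M$, the best possible error at retention $t$ is asymptotic to
$$\frac{d\,t}{2\pi^2}\,\frac{\log K}{KM}.$$
- For quantiles, no rule improves on $1/M$. Pooling does help if the density of $S$ is Hölder and bounded below at the quantile, and we find the optimal rate for $K=M$.

Thus, for stop-loss premiums, $KM^d$ cells give the accuracy of a single grid with about $(KM/\log K)^d$ cells.

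Some of the ideas have precedents. Histograms are averaged over shifts of the grid in [14]. In lattice integration, a random number of nodes gains half an order [1, 8], and medians of lattice rules are studied in [5]. We use Franel's identity [4], and the logarithm has the same origin as the one in Hall's formula for the squared gaps of the Farey sequence [6].

Section 2 gives the framework and the basic estimates. Stop-loss premiums are treated in Section 3, quantiles in Section 4 and empirical versions in Section 5. Section 6 concludes.

## 2. Approximations on several grids

### 2.1. Framework

**Assumption 2.1.** Each marginal law $F_j$ is carried by $[0,\infty)$ and has a finite mean. Its density $f_j$ is positive and $C^\infty$ on $[0,\infty)$.

This assumption holds throughout. It covers exponential laws and the Pareto laws of [2] with finite mean, but not lognormal laws.

Let $q_j=F_j^{-1}$, $U\sim C$ and $S=\sum_jq_j(U_j)$. We write $\mathrm{SL}_s(C)=\mathbb E(S-s)_+$, $Q_v(C)$ for the $v$-quantile of $S$, and $\mathrm{ES}_v(C)=(1-v)^{-1}\int_v^1Q_w(C)\,dw$. Fix $t>0$ and $p\in(0,1)$, and put
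$$T=1+\max\{t,\ \mathbb E[S]/(1-p)\}.$$
By Markov's inequality, $Q_v(C)\le T-1$ for every copula and every $v\le p$.

**Definition 1.** $\mathcal C(L)$ is the set of copulas for which $S$ has a density bounded by $L$ on $[0,T]$. For $\beta>0$, $\mathcal C_\beta(L)$ is the subset for which this density also has Hölder norm of order $\beta$ at most $L$ on $[0,T]$, and is at least $1/L$ at $Q_p(C)$.

The first condition plays the role of Assumption 2.1 in [2]. Both classes contain singular copulas. We always take $L\ge L_0$, where $L_0\ge1$ depends only on the marginal laws, $t$, $p$ and $\beta$. Constants may depend on these data and on $L$, but never on the copula or the grids.

The approximation $C^o_m$ is the law of $(\lfloor mU\rfloor+V)/m$, where $V$ is independent of $U$. The uniform coordinates of $V$ are independent for the checkerboard copula and equal for the checkmin copula. All results hold for both. For $1\le K\le M$, let
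$$A=\{M-K+1,\dots,M\},\qquad \mathcal P=\{i/m:\ m\in A,\ 0\le i\le m\}.$$

**Definition 2.** A *rule* is any function of the masses that $C$ gives to the cells of the grids $m\in A$. For a functional $\theta$ and a class $\mathcal C$, we set
$$\mathcal E(\theta,\mathcal C)=\inf_{\text{rules}}\ \sup_{C\in\mathcal C}|\text{rule}-\theta(C)|.$$

Thus $\mathcal E$ is half the supremum of $|\theta(C)-\theta(\bar C)|$ over pairs in $\mathcal C$ with the same cell masses.

### 2.2. The error on one grid

Put $\tilde q_j=\min(q_j,T)$ and $\tilde S=\sum_j\tilde q_j(U_j)$. Let $b$ be the sum of the total variations of the $\tilde q_j'$, and let $B=Lb^2+b$. Since $\tilde q_j'$ vanishes near $1$, we have $\sum_j\|\tilde q_j'\|_\infty\le b$.

Let $P_m$ be the averaging operator over the intervals $[(i-1)/m,i/m]$, and let $\langle\cdot,\cdot\rangle$ be the scalar product of $L^2(0,1)$. Set
$$\psi_m(u)=mu-\lfloor mu\rfloor-\tfrac12=-\sum_{k\ge1}\frac{\sin 2\pi kmu}{\pi k}.$$

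**Lemma 2.1.** *Let $C\in\mathcal C(L)$ and $0\le s\le T-1$. Put $g_j(u)=\mathbb P(S<s\mid U_j=u)$ and $G=\sum_j\tilde q_j'g_j$, so that $0\le G\le b$. Then*
$$\mathrm{SL}_s(C_m^o)-\mathrm{SL}_s(C)=\sum_j\langle g_j,\tilde q_j-P_m\tilde q_j\rangle+r_m=\frac{\langle G,\psi_m\rangle}m+r_m',\tag{2.1}$$
*with $|r_m|,|r'_m|\le B/m^2$.*

*Proof.* For every copula, $\mathrm{SL}_s=\mathbb E[S]-s+\mathbb E(s-\tilde S)_+$. Passing from $U$ to $(\lfloor mU\rfloor+V)/m$ changes $\tilde S$ by an amount $\Delta$ with $|\Delta|\le b/m$. Moreover,
$$0\le(s-\tilde S-\Delta)_+-(s-\tilde S)_++\mathbf 1_{\{S<s\}}\Delta\le(b/m-|\tilde S-s|)_+.$$
The last term has mean at most $Lb^2/m^2$. This follows from the density bound if $b\le m$, and is trivial otherwise. Since $\mathbb E[\Delta\mid U]=\sum_j(P_m\tilde q_j-\tilde q_j)(U_j)$, the first equality follows.

On a grid interval $I$,
$$\tilde q_j(u)-P_m\tilde q_j(u)-\frac{\tilde q_j'(u)\psi_m(u)}m=m\int_I\int_v^u\big(\tilde q_j'(w)-\tilde q_j'(u)\big)\,dw\,dv.$$
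In absolute value, this is at most $1/m$ times the variation of $\tilde q_j'$ on $I$. Integrating and summing gives at most $b/m^2$. $\square$

If $G$ has bounded variation, integration by parts gives $\langle G,\psi_m\rangle=O(1/m)$, and the error is of second order. In general $G$ is only bounded. The useful point is that it does not depend on $m$.

Let $A'$ consist of the $K'=\lceil3K/4\rceil$ largest elements of $A$. They all exceed $M/4$.

**Lemma 2.2.** *For $G\in L^2(0,1)$, we have $\sum_{m\in A'}|\langle G,\psi_m\rangle|\le3\sqrt K\,\|G\|_2$.*

*Proof.* Franel's identity [4] states that $\langle\psi_m,\psi_n\rangle=\gcd(m,n)^2/(12mn)$. Distinct elements of $A'$ have a greatest common divisor $g\le K$, and $A'$ contains at most $2K/g$ multiples of $g$. Hence, for any choice of signs,
$$12\,\Big\|\sum_{m\in A'}\pm\psi_m\Big\|_2^2\le K+\sum_{g\le K}\Big(\frac{2K}g\Big)^2\frac{16g^2}{M^2}\le65K.$$
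The Cauchy–Schwarz inequality concludes the proof. $\square$

### 2.3. The gaps between the grids

An open interval is *free* if it avoids $\mathcal P$, and a *gap* is a maximal free interval. For a family $\mathcal J$ of intervals, put $\Sigma(\mathcal J)=\sum_{I\in\mathcal J}|I|^2$.

Fractions $a/k\in[0,1]$ are always reduced. Consecutive fractions $a/k$, $a'/k'$ with denominators at most $K$ are at distance $1/(kk')$, and $k+k'>K$. The fractions with $k\le Z$ number about $3Z^2/\pi^2$ and become equidistributed as $Z\to\infty$ [13]. By partial summation, for Riemann integrable $\varphi$,
$$\sum_{a/k,\ k\le Z}\frac{\varphi(a/k)}{k^2}=\frac6{\pi^2}\log Z\int_0^1\varphi+o(\log Z).\tag{2.2}$$

**Lemma 2.3.** *Fix $u_0\in(0,1/2]$, and let $K\ge2/u_0$ and $1\le Z\le K$. There is a family $\mathcal J$ of disjoint free intervals in $(0,u_0)$, of total length at most $Z/K$, with $\Sigma(\mathcal J)\asymp\log(2Z)/(KM)$.*

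*Proof.* Take $a/k\le u_0/2$ with $k\le Z$, and an integer $l\ge0$ with $2l+1\le M/K$. Consider the interval of points
$$u=\frac ak+\frac y{kM},\qquad l+\tfrac12<y<l+1.$$
For $m\in A$ we have $kmu=ma+ym/M$ and $l<ym/M<l+1$. So $mu$ is not an integer, and the interval is free.

The interval lies in $(a/k,\,a/k+1/(kK))$. These larger intervals are disjoint, lie in $(0,u_0)$, and have total length at most $Z/K$. There are between $M/(4K)$ and $M/K$ values of $l$, each giving an interval of length $1/(2kM)$. It remains to apply (2.2). $\square$

**Lemma 2.4.** *Let $K\to\infty$ with $K\le\sqrt M$. For each $j$ and each fixed $x>0$,*
$$\int_0^{F_j(x)}\operatorname{dist}(u,\mathcal P)\,q_j'(u)\,du\sim\frac{x\log K}{\pi^2KM}.$$
*Moreover, the gaps longer than $\sqrt{\log K}/(KM)$ have total length $o(1)$.*

*Proof.* Write $\|y\|$ for the distance from $y$ to $\mathbb Z$, and put $\varphi=q_j'\mathbf 1_{[0,F_j(x)]}$. We have
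$$\operatorname{dist}(u,\mathcal P)=\min_{m\in A}\frac{\|mu\|}m=\frac1M\min_{0\le l<K}\|Mu-lu\|+O(K/M^2).$$
On an interval of the grid $M$, the point $Mu$ goes once around the circle, while each $lu$ moves by at most $K/M\le1/K$. Also $\|\varphi-P_M\varphi\|_1=O(1/M)$. The required integral therefore equals
$$\frac1M\Big(\int_0^1\varphi D+O(1/K)\Big),\qquad D(u)=\int_0^1\min_{0\le l<K}\|y-lu\|\,dy.$$

By Dirichlet's theorem, every $u$ lies in an arc $|u-a/k|<1/(kK)$ with $k\le K$. Put $\xi=u-a/k$ and group the $l$ by their residue modulo $k$. The points $lu$ modulo $1$ are then within Hausdorff distance $1/K$ of the $k$ segments joining $i/k$ to $i/k+K\xi$. Hence, on this arc,
$$D(u)=\tau_{a/k}(u)+O(1/K),\qquad\tau_{a/k}(u)=\frac k4\Big(\frac1k-K|u-a/k|\Big)_+^2.$$

Only the two fractions adjacent to $u$ can have $\tau_{a/k}(u)>0$. One of them has $k>K/2$, so its term is $O(1/K)$. Thus $D=\sum_{k\le K}\tau_{a/k}+O(1/K)$. Each $\tau_{a/k}$ has integral $1/(6k^2K)$, and $\varphi$ is Lipschitz apart from one jump. It follows that
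$$\int_0^1\varphi D=\frac1{6K}\sum_{a/k,\ k\le K}\frac{\varphi(a/k)}{k^2}+O(1/K).$$
The first claim follows from (2.2), since $\int\varphi=x$.

The same description gives $\operatorname{dist}(u,\mathcal P)\le3/(kM)$ on the arc of $a/k$. So the middle halves of the long gaps are covered by arcs with $k\le12K/\sqrt{\log K}$. These arcs have total length $O(1/\sqrt{\log K})$. $\square$

## 3. Stop-loss premiums

For the lower bounds, choose $u_0\in(0,1/2]$ with $q_1(u_0)\le t/2$. Let $r_0$ and $r_1$ be the uniform densities on $\prod_{j\ge2}\{q_j<t/(2d)\}$ and $\prod_{j\ge2}\{q_j>T\}$. Let $H$ have support in $[0,u_0]$, integral zero, and supremum norm below a small constant. Then
$$1+H(u_1)(r_0-r_1)(u_2,\dots,u_d)\tag{3.1}$$
takes values in $[0,2]$ and is the density of a copula $C_H\in\mathcal C(L)$. When $u_1\le u_0$, we have $S<t$ on the support of $r_0$ and $S>t$ on that of $r_1$.

For an interval $I$, let $D_I$ equal $-1$ on its left half, $1$ on its right half, and $0$ elsewhere. For smooth $\phi$,
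$$\int D_I\,\phi=\int_I\operatorname{dist}(u,I^c)\,\phi'(u)\,du.\tag{3.2}$$

### 3.1. An optimal mixture

**Definition 3.** Let $N=\lceil K/4\rceil$ and $m_0=M-N+1$. The mixed copula is
$$C^{\rm mix}=\sum_{|l|<N}w_{m_0+l}\,C^o_{m_0+l},\qquad w_{m_0+l}=\frac{(m_0+l)(N-|l|)}{m_0N^2}.$$

The weights are positive and sum to one. The sizes used belong to $A$ and exceed $M/2$.

**Proposition 3.1.** *For $C\in\mathcal C(L)$ and $0\le s\le T-1$,*
$$|\mathrm{SL}_s(C^{\rm mix})-\mathrm{SL}_s(C)|\le\delta:=\frac{8b(1+\log K)}{KM}+\frac{4B}{M^2}.$$
*For $v\le p$, we also have $|\mathrm{ES}_v(C^{\rm mix})-\mathrm{ES}_v(C)|\le\delta/(1-v)$. Finally, uniformly in $1\le K\le M$,*
$$\mathcal E(\mathrm{SL}_t,\mathcal C(L))\asymp\frac{\log 2K}{KM}.$$

*Proof.* By (2.1), the error is at most $b\|R\|_1/(m_0N)+4B/M^2$, where
$$R=\sum_{|l|<N}(1-|l|/N)\,\psi_{m_0+l}.$$
The function $\sum_{|l|<N}(1-|l|/N)\sin2\pi(m_0+l)x$ is $\sin2\pi m_0x$ times the Fejér kernel, so its $L^1$ norm is at most $1$. We apply this to the first $N^2$ terms of the Fourier series of the $\psi_m$, and bound the remaining terms in $L^2$. This gives
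$$\|R\|_1\le\frac{1+2\log N}\pi+N\cdot\frac1{\pi\sqrt2\,N}\le1+\log K,$$
which proves the first bound. The second follows from the identity $(1-v)\mathrm{ES}_v=\min_s\{(1-v)s+\mathrm{SL}_s\}$, whose minimum is attained at $Q_v\in[0,T-1]$.

For the lower bound, let $\mathcal J$ be a family of disjoint free intervals in $(0,u_0)$, and take $H=\varepsilon\sum_{I\in\mathcal J}D_I$ with $\varepsilon$ a small constant. Then $C_H$ has the same cell masses as the independence copula $\Pi$. By (3.2),
$$\mathrm{SL}_t(\Pi)-\mathrm{SL}_t(C_H)=\int Hq_1\ge c\,\Sigma(\mathcal J).$$
If $K\ge2/u_0$, use Lemma 2.3 with $Z=K$. Otherwise, cut $(0,u_0)$ at the points of $\mathcal P$. There are at most $KM$ pieces, so $\Sigma(\mathcal J)\ge u_0^2/(KM)$. $\square$

### 3.2. The median

Let $\mathrm{Med}(C)$ be any median of the numbers $\mathrm{SL}_t(C_m^o)$, $m\in A$.

**Proposition 3.2.** *Uniformly in $1\le K\le M$,*
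$$\sup_{C\in\mathcal C(L)}|\mathrm{Med}(C)-\mathrm{SL}_t(C)|\asymp\frac1{M\sqrt K}.$$

*Proof.* Let $e_m=\mathrm{SL}_t(C_m^o)-\mathrm{SL}_t(C)$. At least $K/2$ sizes have an absolute error as large as that of the median, and at least $K/4$ of them lie in $A'$. By Lemmas 2.1 and 2.2,
$$|\mathrm{Med}(C)-\mathrm{SL}_t(C)|\le\frac4K\sum_{m\in A'}|e_m|\le\frac{48b}{M\sqrt K}+\frac{64B}{M^2}.\tag{3.3}$$

For bounded $K$, the lower bound follows from Proposition 3.1. For large $K$, we construct a copula for which most of the $e_m$ are large and positive. We do so by truncating a random trigonometric polynomial, in the spirit of [9].

*Step 1: a nearly diagonal matrix.* Let $\chi(u)=(1-|u|/u_0)_+$ on $[-1/2,1/2]$. Its Fourier coefficients satisfy $0\le\hat\chi(l)\le c/(1+l^2)$ and $\hat\chi(0)=u_0$. For $m,n\in A'$, put
$$\Gamma_{mn}=-\int_0^{u_0}\chi(u)\sin(2\pi nu)\,\psi_m(u)\,du=\frac1{4\pi}\sum_{k\ne0}\frac{\hat\chi(km-n)}k.$$
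The terms with $k>0$ are nonnegative. Those with $k<0$, summed over $n$, are $O(1/M)$. Hence, for large $M$ and with $\eta=u_0/80$,
$$\sum_{n\in A'}\Gamma_{mn}\ge4\eta,\qquad\sum_{n\in A'}|\Gamma_{mn}|^{2/3}\le c_1.$$
For the second inequality, use $\sum_l\hat\chi(l)^{2/3}<\infty$ when $|k|\le8$, and $|km-n|\ge|k|M/8$ when $|k|>8$.

*Step 2: skewed coefficients.* Let $\zeta_n$ be independent Bernoulli variables of parameter $\alpha$, and put
$$W(u)=-\frac1{\sqrt K}\sum_{n\in A'}(1-\zeta_n/\alpha)\sin2\pi nu.$$
From now on, $\chi$ is restricted to $[0,u_0]$. We have
$$\sqrt K\,\langle\chi W,\psi_m\rangle=\sum_n\Gamma_{mn}-\alpha^{-1}\sum_n\zeta_n\Gamma_{mn}.$$
The last term has absolute moment of order $2/3$ at most $c_1\alpha^{1/3}$. We may therefore fix $\alpha$ so that, for each $m\in A'$, the left side is at least $2\eta$ with probability at least $9/10$.

*Step 3: truncation.* The summands of $W$ are independent and centred, so $\mathbb EW(u)^4\le c_2$. Let $W_\lambda$ be $W$ clipped to $[-\lambda,\lambda]$. Then $\mathbb E\|W-W_\lambda\|_2^2\le c_2/\lambda^2$. By Lemma 2.2, for a large constant $\lambda$, the expected number of $m\in A'$ with
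$$\sqrt K\,|\langle\chi(W-W_\lambda),\psi_m\rangle|>\eta$$
is at most $K'/10$. So some realization $\Phi=\chi W_\lambda$ satisfies $|\Phi|\le\lambda$ and $\langle\Phi,\psi_m\rangle\ge\eta/\sqrt K$ for at least $4K'/5\ge3K/5$ sizes.

*Step 4: the copula.* In (3.1), take $H=\varepsilon(\Phi/q_1'-\kappa)\mathbf 1_{[0,u_0]}$, where $\kappa$ makes the integral zero and $\varepsilon$ is a small constant. Compared with $\Pi$, the function $g_1$ of Lemma 2.1 increases by $H$, and the other $g_j$ are unchanged. Under $\Pi$, all the $g_j$ are monotone. Hence $G-\varepsilon\Phi$ has uniformly bounded variation. For at least $3K/5$ sizes, (2.1) then gives
$$e_m\ge\frac{\varepsilon\eta}{M\sqrt K}-O(M^{-2}).$$
The median satisfies the same inequality. Since $K\le M$, the remainder is negligible for large $K$. $\square$

### 3.3. The optimal constant

The cell masses of one grid nearly determine the mass of $\{S<t\}$ in each of its strips. The proof below shows that different grids come close often enough for this information to pass from one to another.

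**Proposition 3.3.** *If $K\to\infty$ with $K\le\sqrt M$, then*
$$\mathcal E(\mathrm{SL}_t,\mathcal C(L))\sim\frac{d\,t}{2\pi^2}\,\frac{\log K}{KM}.$$

*Proof.* *Upper bound.* Let $C,\bar C\in\mathcal C(L)$ have the same cell masses, and let $\mu,\bar\mu$ be their measures. Fix $j$ and put
$$\gamma(x)=(\mu-\bar\mu)(S<t,\ U_j\le x),\qquad\sigma(\cdot)=(\mu+\bar\mu)\big(|\tilde S-t|\le2b/M,\ U_j\in\cdot\big).$$
The function $\gamma$ is $1$-Lipschitz, and $\sigma$ has total mass $O(1/M)$. A cell on which $\mathbf 1_{\{S<t\}}$ is constant contributes nothing to $\gamma$. Every other cell lies in $\{|\tilde S-t|\le2b/M\}$. So, for two points $x<x'$ of the *same* grid,
$$|\gamma(x')-\gamma(x)|\le\sigma([x,x']).\tag{3.4}$$

Let $u\in[0,1]$, and let $m$ and $m+l$ belong to $A$, with $l\ge K/4$. Choose integers $0\le i\le l$ and $0\le i'\le m$ with $|i/l-u|\le1/l$ and $|i'/m-i/l|\le1/m$. Then
$$\Big|\frac{i'+i}{m+l}-\frac{i'}m\Big|=\frac{|im-i'l|}{m(m+l)}\le\frac{4K}{M^2}.$$
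For large $K$, both points lie within $5/K$ of $u$. We can thus pass from one grid to the other at a cost of $4K/M^2$ in $\gamma$.

Any two sizes in $A$ either differ by at least $K/4$, or both differ by at least $K/4$ from a third. By (3.4), any two points $x,x'\in\mathcal P$ within $2/M$ of $u$ therefore satisfy
$$|\gamma(x)-\gamma(x')|\le\omega(u):=4\sigma\big([u-5/K,u+5/K]\big)+8K/M^2.$$
Since $K^2\le M$, we have $\int_0^1\omega=O(1/(KM))$.

Let $\gamma_M$ be the linear interpolation of $\gamma$ on the grid $M$. Comparing with the nearest point of $\mathcal P$ gives
$$|\gamma(u)-\gamma_M(u)|\le\operatorname{dist}(u,\mathcal P)+\omega(u).$$
The left side vanishes for $u>F_j(t)+1/M$, because $\gamma$ is constant beyond $F_j(t)$.

Now $C_M^o=\bar C_M^o$, and we subtract the two versions of (2.1). Up to a total error $O(M^{-2})$, coordinate $j$ contributes
$$\langle\gamma',\tilde q_j-P_M\tilde q_j\rangle=\langle\gamma'-\gamma_M',\tilde q_j\rangle=-\langle\gamma-\gamma_M,\tilde q_j'\rangle.$$
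By Lemma 2.4,
$$|\mathrm{SL}_t(C)-\mathrm{SL}_t(\bar C)|\le(1+o(1))\,\frac{d\,t\log K}{\pi^2KM}.$$

*Lower bound.* Fix $\eta\in(0,t)$. Let $E$ be the union of the gaps longer than $\sqrt{\log K}/(KM)$, so that $|E|\to0$. Let $E_j$ be the union of those contained in $\{q_j\le t-\eta\}$. Let $\nu_j^0$ and $\nu_j^1$ be the uniform laws on
$$\prod_{i\ne j}\big(\{q_i<\eta/d\}\setminus E\big)\qquad\text{and}\qquad\prod_{i\ne j}\big(\{q_i>T\}\setminus E\big).$$

Define a measure $\mu_j^+$ as follows. The coordinate $U_j$ has Lebesgue measure on $E_j$. The other coordinates have law $\nu_j^0$ when $U_j$ is in the left half of its gap, and law $\nu_j^1$ otherwise. Define $\mu_j^-$ by exchanging the halves. These two measures have the same margins and the same cell masses.

The $i$-th margin of $\sum_j\mu_j^\pm$ has density $1$ on $E_i$ and density $o(1)$ elsewhere. Its complement $\lambda_i$ to Lebesgue measure is therefore nonnegative, with mass $z=1-\sum_j|E_j|\to1$. Hence
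$$\mu^\pm=\sum_j\mu_j^\pm+z^{1-d}\,\lambda_1\otimes\dots\otimes\lambda_d$$
define two copulas $C^\pm$ with the same cell masses.

On $[0,T]$, the product term contributes at most $\sup_{[0,T]}f_1$ to the density of $S$. Each $\mu_j^\pm$ contributes $O(|E_j|)$, as is seen by integrating first in a coordinate $i\ne j$. So $C^\pm\in\mathcal C(L)$ for large $K$.

Under $\mu_j^\pm$, we have $S<t$ on the $\nu_j^0$ part and $S>t$ on the $\nu_j^1$ part. By (3.2),
$$\mathrm{SL}_t(C^+)-\mathrm{SL}_t(C^-)=\sum_j\int_{E_j}\operatorname{dist}(u,\mathcal P)\,q_j'(u)\,du.$$
Extending each integral to $[0,F_j(t-\eta)]$ adds only $O(\sqrt{\log K}/(KM))$. By Lemma 2.4, the difference is asymptotic to $d(t-\eta)\log K/(\pi^2KM)$. We let $\eta\to0$ and divide both bounds by two. $\square$

## 4. Quantiles

Let $C^\circ$ be the copula under which $U_2=\dots=U_d$ is independent of $U_1$, and let $s=Q_p(C^\circ)$. Under $C^\circ$, the density of $S$ is smooth on $[0,T]$ and positive on $(0,T]$. We decrease $u_0$ so that $q_1(u_0)\le s/4$.

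**Lemma 4.1.** *There are constants $h_0\in(0,u_0]$ and $c,c'>0$ with the following property. Let $h\le h_0$, and let $\mathcal J$ be a family of disjoint free intervals in $(0,u_0)$ of total length at most $h$. Put $\Sigma=\Sigma(\mathcal J)$. There are $C_0,C_1\in\mathcal C(L)$ with the same cell masses such that*
$$Q_p(C_1)-Q_p(C_0)\ge c\,\Sigma/h.$$
*For both, the density of $S$ is at least $c$ at the $p$-quantile, and its Hölder norm of order $\beta$ on $[0,T]$ is at most $c'(1+\Sigma h^{-2-\beta})$.*

*Proof.* We keep $U_2=\dots=U_d$ and prescribe the joint density of $U_1$ and $Y=\sum_{j\ge2}X_j$. The density $f$ of $Y$ is smooth and positive on $[0,\infty)$. Put $\eta=h\sup_{[0,u_0]}q_1'$, and choose $h_0$ so that $4\eta\le\min(s/4,1/2)$.

Let $z$, $\rho$ and $\rho_1$ be the uniform densities on $[s-4\eta,s+4\eta]$, $[T,T+1]$ and $\{q_1>T\}$. With $E=\bigcup\mathcal J$, put
$$H=\mathbf 1_E-\frac{|E|}{u_0}\mathbf 1_{(0,u_0)},\qquad a(y)=\int H(u)\,z(q_1(u)+y)\,du,$$
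$$\varphi_0(u,y)=f(y)+\varepsilon\Big[H(u)\big(z(q_1(u)+y)-\rho(y)\big)-\rho_1(u)a(y)\Big].$$

The bracket integrates to zero in each variable. Its first term contributes $z\int H=0$ to the density of $S$, and its other terms are carried by $\{S>T\}$. Thus the law of $S$ on $[0,T]$ is the same as under $C^\circ$.

The quantities $|H|$, $|a|$ and $|E|z$ are bounded uniformly in $h$ and $\mathcal J$, and the bracket vanishes for $y>T+1$. For a small constant $\varepsilon$, therefore,
$$\varphi_0(u,y)\ge\tfrac12f(y)+\varepsilon\,\mathbf 1_E(u)\,z(q_1(u)+y).$$

Take a smooth probability density $k\le1/5$, supported in $[-3,3]$ and equal to $1/5$ on $[-2,2]$. Put $k_\eta=k(\cdot/\eta)/\eta$. Choose $x_I\in q_1(I)$ for each $I\in\mathcal J$, and set
$$\varphi_1(u,y)=\varphi_0(u,y)+\frac\varepsilon2\sum_{I\in\mathcal J}D_I(u)\big(k_\eta(x_I+y-s)-\rho(y)\big).$$
For $u\in I$ we have $|q_1(u)-x_I|\le\eta$, so $k_\eta(x_I+y-s)\le2z(q_1(u)+y)$. Hence $\varphi_1\ge0$ for small $\varepsilon$. The added term integrates to zero in $y$, and in $u$ over each $I$. So $\varphi_0$ and $\varphi_1$ define copulas $C_0$ and $C_1$ with the same cell masses.

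By (3.2), for $x\le T$ the distribution functions of $S$ differ by
$$-\frac\varepsilon2\sum_{I\in\mathcal J}\int_I\operatorname{dist}(u,I^c)\,q_1'(u)\,k_\eta\big(x-s+x_I-q_1(u)\big)\,du.$$
At $x=s$, this is at most $-c\Sigma/h$. Its $i$-th derivative is $O(\varepsilon\Sigma h^{-1-i})$, which gives the Hölder bound by interpolation.

Since $\Sigma\le h^2$, the two densities of $S$ differ by $O(\varepsilon)$. For small $\varepsilon$, both are bounded on $[0,T]$ and bounded below on $[s,T]$. As $Q_p(C_0)=s$ and $Q_p(C_1)\le T-1$, the remaining claims follow. $\square$

**Proposition 4.2.** *Let $\beta>0$.*

1. *Uniformly in $1\le K\le M$, $\ \mathcal E(Q_p,\mathcal C(L))\asymp1/M$.*
2. *For $K=1$, $\ \mathcal E(Q_p,\mathcal C_\beta(L))\asymp1/M$.*
3. *For $K=M\to\infty$,*
$$\mathcal E(Q_p,\mathcal C_\beta(L))\asymp\Big(\frac{\log M}{M^2}\Big)^{\frac{\beta+1}{\beta+2}}.$$

*Proof.* The coupling in Lemma 2.1 moves $\tilde S$ by at most $b/M$. Hence $|Q_p(C_M^o)-Q_p(C)|\le b/M$, which gives the upper bounds in (1) and (2).

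The lower bounds come from Lemma 4.1.

- For (1), take $h=h_0/M$ and the single interval $(0,h)$.
- For (2), take $h=h_0$ and cut $(0,h_0)$ along the grid. Then $h_0^2/M\le\Sigma\le h_0^2$.
- For (3), take $h=(M^{-2}\log M)^{1/(\beta+2)}$ and the family of Lemma 2.3 with $Z=hM$. Since $\log Z\asymp\log M$, we have $\Sigma\asymp h^{\beta+2}$. Both copulas then belong to $\mathcal C_\beta(L)$, and their quantiles differ by at least $ch^{\beta+1}$.

It remains to prove the upper bound in (3), for which we keep this last value of $h$. Let $\kappa$ be a polynomial with $\int_0^1\kappa=1$ and $\int_0^1x^i\kappa(x)\,dx=0$ for $1\le i\le\lceil\beta\rceil$. Consider the rule
$$\widehat Q=\int_0^1\kappa(x)\,Q_{p-hx}(C^{\rm mix})\,dx.$$

By Proposition 3.1, the function $J(v)=\int_v^1\big(Q_w(C^{\rm mix})-Q_w(C)\big)\,dw$ satisfies $|J(v)|\le\delta=O(h^{\beta+2})$ for $v\le p$. Integrating by parts, we see that replacing $C^{\rm mix}$ by $C$ changes $\widehat Q$ by $O(\delta/h)$.

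For $C\in\mathcal C_\beta(L)$, the density of $S$ is at least $1/(2L)$ on an interval of fixed length ending at $Q_p(C)$. So $v\mapsto Q_v(C)$ has uniformly bounded Hölder norm of order $\beta+1$ on a fixed interval ending at $p$. Taylor's formula gives $\int_0^1\kappa(x)Q_{p-hx}(C)\,dx=Q_p(C)+O(h^{\beta+1})$, and the result follows. $\square$

## 5. Empirical versions

The empirical copulas of [2] require $m$ to divide the sample size $n$. All such grids are coarsenings of the grid $n$, so together they carry no more information than that one grid. Consecutive sizes become available if, as in [7], one approximates the empirical checkerboard copula of order $n$.

Given an i.i.d. sample $U^1,\dots,U^n$ from $C$, we simulate as follows.

1. Choose an index $I$ uniformly, and let $R^I$ be the rank vector of $U^I$.
2. Put $\widehat U=(R^I-W)/n$, with $W$ uniform on $[0,1]^d$.
3. Return $(\lfloor m\widehat U\rfloor+V)/m$.

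The resulting law $\widehat C^o_m$ is a copula for every $m$, and it is the one of [2] when $m$ divides $n$. Drawing $m$ with the weights $w_m$ gives $\widehat C^{\rm mix}$. Let $\widehat{\mathrm{Med}}$ be a median of the $\mathrm{SL}_t(\widehat C_m^o)$, $m\in A$.

**Proposition 5.1.** *For $C\in\mathcal C(L)$,*
$$\mathbb E\big|\mathrm{SL}_t(\widehat C^{\rm mix})-\mathrm{SL}_t(C)\big|\le\frac{b+t}{2\sqrt n}+\delta,$$
$$\mathbb E\big|\widehat{\mathrm{Med}}-\mathrm{SL}_t(C)\big|\le\frac{2(b+t)}{\sqrt n}+\frac{48b}{M\sqrt K}+\frac{64B}{M^2}.$$

*Proof.* Let $G_{n,j}$ be the empirical distribution function of the $j$-th coordinate. Given the sample, the events $\{\widehat U_j\le x\}$ and $\{U_j^I\le x\}$ are nested, with probabilities $x$ and $G_{n,j}(x)$. Hence
$$\frac1m\,\mathbb E\big|\lfloor m\widehat U_j\rfloor-\lfloor mU_j^I\rfloor\big|=\frac1m\sum_{i=1}^{m-1}\mathbb E\big|G_{n,j}(i/m)-i/m\big|\le\frac1{2\sqrt n}.$$
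So replacing $\widehat U$ by $U^I$ in step 3 changes the conditional mean of $(t-\tilde S)_+$ by at most $b/(2\sqrt n)$ on average.

After this replacement, the conditional mean is an average of $n$ independent variables in $[0,t]$. Their expectation is the mean of $(t-\tilde S)_+$ under $C_m^o$. Therefore
$$\mathbb E\big|\mathrm{SL}_t(\widehat C_m^o)-\mathrm{SL}_t(C_m^o)\big|\le\frac{b+t}{2\sqrt n}.$$
We conclude with Proposition 3.1 and the counting argument of (3.3). $\square$

*Remark.* With $K=M$, the rate $n^{-1/2}$ holds uniformly over $\mathcal C(L)$ once $M\gtrsim n^{1/3}$ for the median, and once $M\gtrsim n^{1/4}\sqrt{\log n}$ for the mixture. A single grid needs $M\gtrsim n^{1/2}$.

## 6. Conclusion

Under Assumption 2.1 and a locally bounded density for the sum, pooling consecutive grid sizes reduces the worst-case discretization error of stop-loss premiums. The median gains a factor of order $\sqrt K$, and a mixture gains the optimal factor $K/\log 2K$. For quantiles, a bounded density allows no gain in order, whereas a Hölder density that is bounded below at the quantile does. These results concern discretization, and we do not claim that pooling reduces the sampling error.

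The following points remain open:

- the optimal constant for $\sqrt M<K\le M$, where the passage between grids in Proposition 3.3 is too costly;
- the exact order of the median of the quantiles over $\mathcal C_\beta(L)$;
- marginal densities that vanish at the origin, such as lognormal ones.
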